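\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Xbar}{\overline{\bs{X}}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Cube-Root Law for Hoeffding's Inequality\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest probability with which the average of $n$ independent random vectors, with a given convex range and a given mean, can fall in a given convex set. We determine it up to a factor $\exp(O(n^{1/3}\ln^{2/3}n))$ that does not depend on the dimension, and we show that this order is optimal. For vectors in a simplex we find the term of order $n^{1/3}\ln^{2/3}n$ in the exponent with its sharp constant, uniformly in the dimension. We deduce a phase transition at which the multinomial distribution stops being the worst case, a two-term Hoeffding bound for random measures, and the optimal exponent for vectors in a cube.
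\end{abstract}

\section{Introduction}

A concentration inequality is a bound on the value of an extremal problem. Let $K\subset\R^k$ be compact and convex, let $\bs X_1,\dots,\bs X_n$ be independent random vectors in $K$, and put
\[
\Xbar=\frac1n\sum_{i=1}^n\bs X_i .
\]
For $\bs\mu\in K$ and a closed convex set $A$, the best bound that uses only the range and the mean is
\begin{equation}\label{V}
V_n=\sup\big\{\Pr\{\Xbar\in A\}:\ \E[\Xbar]=\bs\mu\big\}.
\end{equation}
The vectors need not be identically distributed, and the coordinates of each vector may depend on one another in any way. Inequalities between vectors are understood coordinatewise.

For $K=[0,1]$, Hoeffding \cite{Hoeffding} gave the correct exponential rate of $V_n$. Talagrand \cite{Talagrand} and Bentkus \cite{Bentkus} restored the factor missing from his bound, which has order $n^{-1/2}$ at a fixed threshold. Chen \cite{Chen} considered the simplex
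\[
\Sigma_k=\{\bs x\in\R^k:\ \bs x\ge \bs 0,\ x_1+\dots+x_k\le1\}
\]
and the orthants $A=\{\bs x\ge\bs z\}$ with $\bs z\ge\bs\mu$, or $A=\{\bs x\le\bs z\}$ with $\bs z\le\bs\mu$. Writing $x_0=1-x_1-\dots-x_k$ for any $\bs x\in\Sigma_k$, he proved that
\begin{equation}\label{chen}
V_n\le e^{-nH},\qquad H=\sum_{\ell=0}^k z_\ell\ln\frac{z_\ell}{\mu_\ell}.
\end{equation}
An entropy argument of Csisz\'ar \cite{Csiszar84} gives an exponential bound for every $K$ and $A$.

These upper bounds contain no dimensional factor, but the usual reasons for believing them sharp break down in high dimension. The method of types loses a factor of about $n^{k}$, and the theory of dominating points \cite{Ney} concerns one law in one dimension. The identities in \cite{Bal20,Bal26} express the loss for a given law through its conditional law, but do not evaluate the supremum (\ref{V}). Even the extremal distribution is unclear. The multinomial distribution maximizes the moment generating function behind (\ref{chen}), yet it gives the event $\{\Xbar\ge\bs z\}$ probability zero as soon as $k>n$ and all $z_\ell>0$.

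We show that the exponential bound is nevertheless sharp for every convex range, with an error $O(n^{1/3}\ln^{2/3}n)$ in the exponent that is free of the dimension. We then show that this error is really present, and compute it for the simplex. Thus the missing factor in Hoeffding's inequality, a power of $n$ on the line, becomes a stretched exponential in high dimension. We know of no earlier result of either kind.

Several ingredients come from other subjects. The rate function is Matsumoto's maximal divergence \cite{Matsumoto}, defined here for an arbitrary convex set. Our nearly extremal laws split a likelihood ratio between neighboring points of a grid. This operation is known as channel upgrading \cite{TalVardy,KT} and as dual quantization \cite{PW}, and it rests on Blackwell's comparison of experiments \cite{Blackwell}. The main work is to prove that no other independent vectors do better. For this we combine Csisz\'ar's projection \cite{Csiszar75} and Esseen's smoothing method \cite{Esseen} with a lower bound on variances (Lemma \ref{Lvar}). The latter is in the spirit of Videnskii's inequality \cite{Videnskii}, by which a positive operator close to the identity must have large rank.

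Section 2 states the main results. Section 3 applies them to the multinomial distribution, to random measures and to vectors in a cube. Sections 4 and 5 contain the proofs of the main results.

\section{Main Results}

Throughout, $n\ge3$, $0<\eta\le1/2$, and
\[
N_n=n^{1/3}(\ln n)^{2/3}.
\]
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend on $\eta$ only. \emph{They never depend on $k$ or $n$.} For $\bs\mu,\bs z\in K$ define
\[
D_K(\bs z\|\bs\mu)=\inf\KL(Q\|P),
\]
where $\KL$ is relative entropy and $P,Q$ range over the laws on $K$ with means $\bs\mu$ and $\bs z$, respectively.

\begin{theorem}\label{T1}
Let $K\subset\R^k$ be compact and convex, let $\bs z\in K$, and let $\bs\mu\in\eta\bs z+(1-\eta)K$. There are i.i.d.\ random vectors in $K$ with mean $\bs\mu$ such that
\begin{equation}\label{hit}
\Pr\{\Xbar=\bs z\}\ge\exp\big(-nD_K(\bs z\|\bs\mu)-CN_n\big).
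\end{equation}
If moreover $\bs z$ minimizes $D_K(\cdot\|\bs\mu)$ over $A\cap K$, where $A$ is closed and convex, then
\[
\exp\big(-nD_K(\bs z\|\bs\mu)-CN_n\big)\le V_n\le\exp\big(-nD_K(\bs z\|\bs\mu)\big).
\]
\end{theorem}

The hypothesis says only that the segment from $\bs z$ to $\bs\mu$ can be prolonged a little inside $K$.

For the next two theorems we take the setting of (\ref{chen}), with either orthant. We assume that all coordinates of $\bs\mu,\bs z\in\Sigma_k$ are positive and that
\begin{equation}\label{A}
\mu_0\ge\eta,\qquad z_0\ge\eta,\qquad \eta\le z_\ell/\mu_\ell\le1/\eta\quad(1\le\ell\le k).
\end{equation}
Here $D_K(\bs z\|\bs\mu)=H$: data processing gives one inequality, and laws on the vertices give the other. By convexity, $\bs z$ is the minimizer on the orthant. Define $\Lambda_n$ by
\[
V_n=\exp(-nH-\Lambda_n),
\]
so that $e^{-\Lambda_n}$ is exactly the factor missing from (\ref{chen}). Theorem \ref{T1} gives
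\begin{equation}\label{crude}
0\le\Lambda_n\le CN_n .
\end{equation}

The size of $\Lambda_n$ is governed by a measure on the real line. Put
\[
r_\ell=\frac{z_\ell}{\mu_\ell},\qquad t_\ell=\ln r_\ell\quad(0\le\ell\le k),\qquad \zeta=\sum_{\ell=1}^k z_\ell\,\delta_{t_\ell}.
\]
For an interval $I=[u,w]$, of length $|I|>0$, let
\[
W(I)=\frac12\int_I(t-u)(w-t)\,\zeta(dt).
\]
Intervals are \emph{nonoverlapping} if their interiors are disjoint. A \emph{grid} $\cT$ is a division of a compact interval containing the support of $\zeta$ into finitely many nonoverlapping closed intervals, called cells. Write $|\cT|$ for the number of cells and $W(\cT)=\sum_{I\in\cT}W(I)$. Define
\[
\Phi_n=\inf_{\cT}\Big\{nW(\cT)+\frac13|\cT|\ln n\Big\}.
\]

\begin{theorem}\label{T2}
There is a sequence $\eps_n\to0$, depending only on $\eta$, such that under (\ref{A})
\[
|\Lambda_n-\Phi_n|\le\eps_nN_n .
\]
If also $|t_\ell|\ge\eta$ for $1\le\ell\le k$, then $|\Lambda_n-\Phi_n|\le Cn^{1/3}$.
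\end{theorem}

When the $t_\ell$ are spread over an interval, $\Phi_n$ has order $N_n$ and can be evaluated; see Section 3. When they are few or clustered, $\Phi_n$ may be smaller than the error term. In that case we do not obtain the sharp constant, but the next theorem still gives the order of $\Lambda_n$. Define
\[
\Gamma_n=1+\sup_{\mathcal F}\sum_{I\in\mathcal F}\min\Big\{nW(I),\ \ln\frac1{|I|}\Big\},
\]
where $\mathcal F$ ranges over finite families of nonoverlapping intervals of length at most $1$.

\begin{theorem}\label{T3}
Assume (\ref{A}) and $|t_\ell|\ge\eta$ for $1\le\ell\le k$. Then
\[
c\,\Gamma_n\le1+\Lambda_n\le C\,\Gamma_n .
\]
\end{theorem}

All our lower bounds on $V_n$ come from i.i.d.\ vectors. Hence the theorems remain true if the supremum in (\ref{V}) is restricted to identically distributed vectors.

\section{Applications}

\subsection{Multinomial Distribution}

Consider equally spaced log-ratios, given by
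\[
z_\ell=\frac1{2k},\qquad \mu_\ell=z_\ell\,e^{-1-\ell/k}\qquad(1\le\ell\le k),
\]
and the upper orthant. Let $\bs M=(M_1,\dots,M_k)$ be the counts of the categories $1,\dots,k$ in $n$ multinomial trials with probabilities $\mu_0,\dots,\mu_k$.

\begin{theorem}\label{T4}
Let $n\to\infty$ and $k(\ln n/n)^{1/3}\to x\in(0,\infty)$. Then
\begin{align*}
\ln\Pr\{\bs M\ge n\bs z\}&=-nH-\Big(\frac x3+o(1)\Big)N_n,\\
\ln V_n&=-nH-\Big(\min_{m=1,2,\dots}\Big\{\frac{m^2-1}{24x^2}+\frac{x}{3m}\Big\}+o(1)\Big)N_n .
\end{align*}
The two coefficients of $N_n$ agree if and only if $x^3\le3/4$.
\end{theorem}

So in this example the multinomial distribution is extremal to second order exactly up to dimension $(3n/(4\ln n))^{1/3}$. Beyond it, the worst case retains only every second ratio, then every third, and so on. The theorem also shows that $N_n$ in Theorem \ref{T1} cannot be replaced by a sequence of smaller order.

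\begin{proof}
As a function of one grid point, $W(\cT)$ is affine until that point meets an atom of $\zeta$ or another grid point. We may therefore take all grid points to be atoms. A cell of length $m/k$ then has $W(I)=m(m^2-1)/(24k^3)$, and the integers $m$ add up to $k-1$. Its cost, divided by $m$, is
\[
\frac{n(m^2-1)}{24k^3}+\frac{\ln n}{3m}.
\]
Using the best $m$ for all cells but at most one, we obtain the second formula from Theorem \ref{T2}. The term $m=1$ is minimal if and only if $x^3\le m(m+1)/8$ for all $m\ge2$.

For the first formula, let $p(\bs m)$ be the multinomial mass function with probabilities $z_0,\dots,z_k$. Then
\[
\Pr\{\bs M\ge n\bs z\}=e^{-nH}\sum_{\bs m\ge n\bs z}p(\bs m)\exp\Big(-\sum_{\ell=1}^k(t_\ell-t_0)(m_\ell-nz_\ell)\Big),
\]
where $1\le t_\ell-t_0\le3$. Representing the counts as Poisson variables conditioned on their sum gives $p(\bs m)\le C^k\sqrt n\,(n/k)^{-k/2}$. At $m_\ell=\lceil nz_\ell\rceil$, Stirling's formula gives $p(\bs m)\ge c^k(n/k)^{-k/2}$. The logarithm of the sum is thus $-\frac k2\ln(n/k)+O(k+\ln n)$.
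\end{proof}

\subsection{Random Measures}

In infinite dimension the cube-root term appears for a fixed mean and a fixed threshold. Let $\mu\le z$ be nonzero measures on a standard Borel space $E$, with $z(E)<1$ and with $t=\ln(dz/d\mu)$ bounded. Let $V_n$ be the supremum of $\Pr\{\Xbar\ge z\}$ over independent random measures of mass at most $1$ with $\E[\Xbar]=\mu$. This class includes restrictions of Dirichlet processes, which extend the Dirichlet vectors treated in \cite{Chen}. Put
\[
H=\int t\,dz+(1-z(E))\ln\frac{1-z(E)}{1-\mu(E)} .
\]
Let $\zeta$ be the image of $z$ under $t$, and let $f$ be the density of its absolutely continuous part.

\begin{theorem}\label{T5}
As $n\to\infty$,
\[
\ln V_n=-nH-\Big(2^{-4/3}\int_\R f(s)^{1/3}ds+o(1)\Big)\,n^{1/3}(\ln n)^{2/3}.
\]
\end{theorem}

\begin{proof}
Partition $E$ by the value of $\lfloor nt\rfloor$ and discard the null classes. The masses of the classes form random vectors in a simplex, and (\ref{A}) holds with a fixed $\eta$. This changes $nH$ by at most $1$ and moves the mass of $\zeta$ by at most $1/n$. It changes $\Phi_n$ by $O(\ln n)$. Indeed, at the price of two cells all grids may be taken to span one fixed interval, and then the integrand of $W(\cT)$ is uniformly Lipschitz. Theorem \ref{T2} now gives $\ln V_n\le-nH-\Phi_n+o(N_n)$. The reverse inequality is (\ref{up}) below, whose proof applies to measures without change.

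Let $w_J$ be the infimum of $W(\cT)$ over grids with at most $J$ cells, and let $B=\int f^{1/3}$. The dual quantization theorem \cite[Theorem 2(a),(c), with $d=1$, $p=2$]{PW} states that $J^2w_J\to B^3/12$ for compactly supported $\zeta$. Hence
\[
\frac{\Phi_n}{N_n}=\frac1{N_n}\min_J\Big\{nw_J+\frac J3\ln n\Big\}\longrightarrow\inf_{x>0}\Big\{\frac{B^3}{12x^2}+\frac x3\Big\}=2^{-4/3}B.\qedhere
\]
\end{proof}

\subsection{Vectors in a Cube}

Let $K=[0,1]^k$ and $A=\{\bs x\ge\bs z\}$, where $0<\mu_\ell\le z_\ell<1$ and $z_\ell\le\mu_\ell/\eta$ for all $\ell$. Let $\Psi$ be the least concave function on $[0,1]$ with $\Psi(0)=0$, $\Psi(1)=1$ and $\Psi(\mu_\ell)\ge z_\ell$ for all $\ell$.

\begin{theorem}\label{T6}
With $R=\int_0^1\Psi'\ln\Psi'$, we have $e^{-nR-CN_n}\le V_n\le e^{-nR}$.
\end{theorem}

\begin{proof}
Let $Q\ll P$ be laws on $K$, where $P$ has mean $\bs\mu$ and the mean of $Q$ lies in $A$. Let $y$ be the decreasing rearrangement on $[0,1]$ of $dQ/dP$ under $P$. The Neyman--Pearson lemma gives $z_\ell\le\int_0^{\mu_\ell}y$. So $\int_0^uy\ge\Psi(u)$ for all $u$, with equality at $u=1$. By majorization, $\KL(Q\|P)=\int y\ln y\ge R$.

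Equality holds for the laws of $(\mathbf 1\{\upsilon\le\mu_\ell\})_{\ell\le k}$ when $\upsilon$ has density $1$, respectively $\Psi'$, on $[0,1]$. The minimum of $D_K$ on $A$ is therefore $R$, attained at $(\Psi(\mu_\ell))_\ell$. Since $u\le\Psi(u)\le u/\eta$, Theorem \ref{T1} applies to this point.
\end{proof}

In \cite{Chen} the cube is handled by scaling it into a simplex. By the log-sum inequality, the resulting exponent is at most the average of the $k$ scalar Hoeffding exponents, whereas $R$ is at least their maximum.

Theorem \ref{T1} is also explicit for density matrices, that is, positive semidefinite matrices of trace one. There $D_K(\rho\|\sigma)=\operatorname{tr}\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})$ for invertible $\sigma$ \cite{Matsumoto}, and the hypothesis is that $\sigma-\eta\rho$ is positive semidefinite.

\section{Proof of Theorem \ref{T1}}

Let $\varphi(y)=y\ln y$. For $0\le u<w$, let $G_{u,w}$ be the affine function that agrees with $\varphi$ at $u$ and $w$, minus $\varphi$. It is concave on $[0,\infty)$, positive on $(u,w)$ and nonpositive elsewhere. Its values on $[u,w]$ increase when the interval is enlarged. For $u<y<w$,
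\begin{equation}\label{G}
G_{u,w}(y)=\frac{(y-u)(w-y)}{2\xi}\ \text{ for some }\xi\in(u,w),\qquad G_{u,w}(y)\le2(\sqrt w-\sqrt u)^2 .
\end{equation}
The inequality follows from the formula if $w\le4u$, and from $G_{u,w}\le G_{0,w}\le w/e$ otherwise.

To \emph{split} a mass at $y\in[u,w]$ is to move it to $u$ and $w$ while preserving its mean. This increases a law in the convex order, and it adds $G_{u,w}(y)$ per unit of mass to the integral of $\varphi$.

\begin{lemma}\label{Lpair}
Under the hypothesis of Theorem \ref{T1} there are laws $P,Q$ on $K$, with means $\bs\mu,\bs z$, such that $Y=dQ/dP$ satisfies
\[
\E_P\varphi(Y)\le D_K(\bs z\|\bs\mu)+3/n,\qquad Y\le n/\eta,\qquad \E_PY^2\le1/\eta .
\]
\end{lemma}

\begin{proof}
Write $\bs\mu=\eta\bs z+(1-\eta)\bs w$ with $\bs w\in K$. This shows that $D_K(\bs z\|\bs\mu)$ is finite. Choose $P_0,Q$ with means $\bs\mu,\bs z$ that attain it within $1/n$. Let $P_1=\eta Q+(1-\eta)\delta_{\bs w}$ and $P_s=(1-s)P_0+sP_1$. All $P_s$ have mean $\bs\mu$.

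Let $P$ be a law $P_s$ that minimizes $\KL(Q\|P_s)$ over $1/n\le s\le1$. The first claim follows from $P_{1/n}\ge(1-1/n)P_0$. The density $\rho=dP_1/dP$ satisfies $\eta Y\le\rho\le n$, which gives the second. Comparing $P$ with $(1-u)P+uP_1$ gives $\int\ln(1-u+u\rho)\,dQ\le0$ for $0\le u\le1$. Differentiating at $u=0$, we get $1\ge\int\rho\,dQ\ge\eta\,\E_PY^2$.
\end{proof}

\begin{lemma}\label{Lround}
Let $\beta$ be a law on $[0,n/\eta]$ with mean $1$ and second moment at most $1/\eta$. There are $J\le CN_n/\ln n$, positive numbers $p_0,\dots,p_J$ with sum $1$, and nonnegative integers $m_0,\dots,m_J$ with sum $n$, such that $\sum_jp_j\delta_{m_j/(np_j)}$ dominates $\beta$ in the convex order and
\[
\sum_jm_j\ln\frac{m_j}{np_j}\le n\int\varphi\,d\beta+CN_n .
\]
\end{lemma}

\begin{proof}
Put $b=n/\eta$ and $h=(\ln n/n)^{1/3}$. We increase $\beta$ in the convex order four times. The cost of a step is the increase of $n\int\varphi$.

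First, split a fraction $1/n$ of all the mass between $0$ and $b$. This costs at most $\ln b$. Both endpoints now have mass at least $1/(nb)$, and the second moment is at most $2/\eta$.

Second, let $s_0=0$ and $s_{j+1}=\min\{\sqrt b,\ s_j+h(1+s_j)^2\}$, stopping at $\sqrt b$. At most $2+2^{-i}/h$ of the numbers $1+s_j$ lie in $[2^i,2^{i+1})$. So there are at most $C/h=CN_n/\ln n$ points in all. Split all mass between neighboring points $s_j^2$. By (\ref{G}), the cost is at most $2nh^2$ times the mean of $(1+\sqrt y)^4$, and so at most $CN_n$.

Third, as long as some interior point has mass less than $1/(nb)$, delete it and split its mass between its remaining neighbors. Each deletion costs at most $1$. We are left with masses $p_j\ge1/(nb)$ at points $y_0<\dots<y_J$.

Fourth, put $q_j=p_jy_j$ and define $m_j$ by $\sum_{i\ge j}m_i=\lceil n\sum_{i\ge j}q_i\rceil$. Then $m_j\ge0$, $\sum_jm_j=n$ and $|m_j-nq_j|<1$. For every real $a$,
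\[
\sum_j\Big(\frac{m_j}n-ap_j\Big)_+\ge\sum_{j:\,y_j>a}\Big(\frac{m_j}n-ap_j\Big)\ge\sum_jp_j(y_j-a)_+ .
\]
Thus moving $y_j$ to $m_j/(np_j)$ increases the law in the convex order. The cost is
\[
\sum_j\big[\varphi(m_j)-\varphi(nq_j)-(m_j-nq_j)\ln(np_j)\big]\le CJ\ln n\le CN_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $P$ and $Y$ from Lemma \ref{Lpair}, let $\bs X$ have law $P$, and apply Lemma \ref{Lround} to the law of $Y=Y(\bs X)$. Write $y_j'=m_j/(np_j)$. By Strassen's theorem \cite{Strassen}, two laws in convex order are the marginals of a martingale. So there is a random index $\iota$ with law $(p_j)$, conditionally independent of $\bs X$ given $Y$, such that $\E[y'_\iota\mid\bs X]=Y$. The points $\bs x_j=\E[\bs X\mid\iota=j]$ lie in $K$, and
\[
\sum_jp_j\bs x_j=\bs\mu,\qquad \sum_j\frac{m_j}n\bs x_j=\E[y'_\iota\bs X]=\E[Y\bs X]=\bs z .
\]
Draw $n$ independent indices with law $(p_j)$, and let the $\bs X_i$ be the corresponding points. If each $j$ is drawn $m_j$ times, then $\Xbar=\bs z$. By the method of types this has probability at least $(n+1)^{-J-1}\exp(-\sum_jm_j\ln y_j')$. This proves (\ref{hit}).

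The upper bound is Csisz\'ar's argument \cite{Csiszar84}. Let $P_i$ be the law of $\bs X_i$ and $Q_i$ its conditional law given $\Xbar\in A$. Let $\overline P,\overline Q$ be their averages over $i$. Superadditivity and convexity of relative entropy give
\[
-\ln\Pr\{\Xbar\in A\}\ge\sum_i\KL(Q_i\|P_i)\ge n\,\KL(\overline Q\|\overline P).
\]
Here $\overline P$ has mean $\bs\mu$, and the mean of $\overline Q$ lies in $A\cap K$.
\end{proof}

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

We assume (\ref{A}) and put $T=\ln(1/\eta)$, so that $|t_\ell|\le T$ for $0\le\ell\le k$. For $I=[u,w]$ write
\[
g_I=G_{e^u,e^w},\qquad \Delta(I)=\sum_{\ell\ge1:\ t_\ell\in I}\mu_\ell\,g_I(r_\ell),\qquad\Delta(\cT)=\sum_{I\in\cT}\Delta(I).
\]
By (\ref{G}) and the mean value theorem,
\begin{equation}\label{DW}
e^{-|I|}W(I)\le\Delta(I)\le e^{|I|}W(I).
\end{equation}
Shortening or subdividing cells increases neither $W$ nor $\Delta$.

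We prove five lemmas. The first constructs the nearly extremal vectors, and the other four show that they cannot be beaten.

\begin{lemma}\label{Lcon}
Let $\cT$ be a grid with points $\tau_0<\dots<\tau_J$ in $[-T-1,T+1]$, where $J\le cn$. Put $y_j=e^{\tau_j}$. Let $\omega_j$ be the piecewise linear function that equals $1$ at $y_j$ and $0$ at the other $y_i$, and let $q_j=y_j\sum_{\ell\ge1}\mu_\ell\omega_j(r_\ell)$. Then $\sum_jq_j\le1$ and
\[
\Lambda_n\le n\Delta(\cT)+\frac12\sum_{j=0}^J\ln(1+nq_j)+CJ .
\]
\end{lemma}

\begin{proof}
On $[y_0,y_J]$ we have $\sum_j\omega_j(y)=1$ and $\sum_jy_j\omega_j(y)=y$. Therefore
\[
\sum_j\frac{q_j}{y_j}=1-\mu_0,\qquad\sum_jq_j=1-z_0,\qquad\sum_jq_j\tau_j=\sum_{\ell\ge1}z_\ell t_\ell+\Delta(\cT).
\]
Omit the indices with $q_j=0$, and define
\[
m_j=\lceil nq_j\rceil,\qquad p_j=\frac{m_j}{ny_j},\qquad \bs x_j=\Big(\frac{\mu_\ell\,\omega_j(r_\ell)}{p_j}\Big)_{1\le\ell\le k}\in\Sigma_k .
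\]
Then $\sum_jp_j\bs x_j=\bs\mu$ and $\sum_jm_j\bs x_j=n\bs z$. Moreover
\[
p_*:=1-\sum_jp_j=\mu_0+O(J/n),\qquad m_*:=n-\sum_jm_j=nz_0+O(J).
\]
If $c$ is small, both $p_*$ and $m_*/n$ exceed $\eta/2$.

Let each $\bs X_i$ equal $\bs x_j$ with probability $p_j$, and $\bs 0$ with probability $p_*$. Apply the bounds $n!\ge\sqrt n(n/e)^n$ and $m!\le e\sqrt m(m/e)^m$ to the probability of the counts $m_j,m_*$. This gives
\[
-\ln\Pr\{\Xbar=\bs z\}\le\sum_jm_j\tau_j+m_*\ln\frac{m_*}{np_*}+\frac12\sum_j\ln m_j+J+2 .
\]
The first two terms add up to $nH+n\Delta(\cT)+O(J)$.
\end{proof}

For the next four lemmas, fix a compact interval $U$. We take $U\subset(0,\infty)$ for the upper orthant and $U\subset(-\infty,0)$ for the lower one. In these lemmas constants may depend on $U$ as well as on $\eta$.

Put $L=\Lambda_n+2$. Fix independent vectors with $\E[\Xbar]=\bs\mu$ and
\[
\Pr\{\Xbar\in A\}\ge e^{-nH-L+1}.
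\]
Let $P=\bigotimes_iP_i$ be their joint law; $\E$ denotes expectation under $P$. Write $X_{\ell,i}$, $0\le\ell\le k$, for the coordinates of $\bs X_i$, so that $\sum_\ell X_{\ell,i}=1$. Let $\bs S=n\Xbar$ and $\theta_\ell=t_\ell-t_0$, and define the convex set
\[
\cC=\Big\{\bs s\in nA:\ \sum_{\ell\ge1}\theta_\ell(s_\ell-nz_\ell)\le L\Big\}.
\]
For $\ell\ge1$ the numbers $t_\ell$ and $t_0$ have opposite signs. So $|\theta_\ell|\ge|t_\ell|$, and every term of the sum is nonnegative on $nA$.

\begin{lemma}\label{Ltilt}
There are a product law $Q=\bigotimes_iQ_i$, with densities $Y_i=(dQ_i/dP_i)(\bs X_i)$, and numbers $d_0,\dots,d_k\ge0$ with sum $D$, such that
\begin{gather}
D-\ln Q\{\bs S\in\cC\}\le L,\label{t1}\\
\sum_i\E\big[X_{\ell,i}(\sqrt{Y_i}-\sqrt{r_\ell})^2\big]\le d_\ell\qquad(0\le\ell\le k),\label{t2}\\
\sum_i\E\big[X_{\ell,i}\,g_I(Y_i)\big]\ge n\mu_\ell\,g_I(r_\ell)-d_\ell\qquad(1\le\ell\le k,\ I\subset U).\label{t3}
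\end{gather}
\end{lemma}

\begin{proof}
As in \cite{Chen}, convexity and the inequality of arithmetic and geometric means give
\[
\E\exp\Big(\sum_{\ell\ge0}t_\ell S_\ell\Big)\le\Big(\sum_{\ell\ge0}\mu_\ell r_\ell\Big)^n=1 .
\]
Also $\sum_{\ell\ge1}\theta_\ell(S_\ell-nz_\ell)=\sum_{\ell\ge0}t_\ell S_\ell-nH$. This quantity thus exceeds $L$ with probability at most $e^{-nH-L}$, and so $P\{\bs S\in\cC\}\ge e^{-nH-L}$.

The set $\Pi$ of laws on $\Sigma_k^n$ under which the mean of $\bs S$ lies in $\cC$ is convex and closed in total variation. It contains $P'=P(\cdot\mid\bs S\in\cC)$. By \cite[Theorems 2.1 and 2.2]{Csiszar75}, $\KL(\cdot\|P)$ has a unique minimizer $Q$ on such a set, and $\KL(P'\|P)\ge\KL(P'\|Q)+\KL(Q\|P)$. The product of the marginals of $Q$ lies in $\Pi$ and has no larger relative entropy, so $Q$ is a product law. Since $\KL(P'\|Q)\ge-\ln Q\{\bs S\in\cC\}$, we obtain
\begin{equation}\label{proj}
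nH+L\ge\KL(Q\|P)-\ln Q\{\bs S\in\cC\}.
\end{equation}

Let $\phi(y)=y\ln(y/r_0)-y$ and define
\[
d_\ell=\sum_i\E\big[X_{\ell,i}(\phi(Y_i)-\phi(r_\ell))\big],\qquad o_\ell=\sum_i\E[X_{\ell,i}(Y_i-r_\ell)]=\E_QS_\ell-nz_\ell .
\]
Summing over $\ell$ gives $D=\KL(Q\|P)-nH$, so (\ref{proj}) is (\ref{t1}). Since $Q\in\Pi$ and $\theta_0=0$, we have $\theta_\ell o_\ell\ge0$ for every $\ell$. Hence (\ref{t2}) follows from
\[
\phi(y)-\phi(r_\ell)-\theta_\ell(y-r_\ell)=y\ln\frac y{r_\ell}-y+r_\ell\ge(\sqrt y-\sqrt{r_\ell})^2 .
\]
Finally, $\phi-\varphi$ is linear, so $g_I$ is a chord of $\phi$ minus $\phi$. If $\lambda$ is the slope of this chord, the left side of (\ref{t3}) equals the right side plus $\lambda o_\ell$. Here $\lambda=t-t_0$ for some $t\in U$, so $\lambda o_\ell\ge0$.
\end{proof}

In particular $D\le L$. The next lemma weights the functions $g_I$ so that a single test function can serve many intervals, with any prescribed signs.

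\begin{lemma}\label{Lsign}
Let $I_1,\dots,I_J\subset U$ be nonoverlapping intervals of lengths $h_a$. There are numbers $c_a\in[c/h_a,\,2/h_a]$ such that the functions $\psi_a=c_ag_{I_a}$ have $1$-Lipschitz positive parts and satisfy
\[
\psi_a+\psi_b\le0\quad\text{on }[0,\infty)\qquad(a\ne b).
\]
\end{lemma}

\begin{proof}
After adding intervals and relabeling, we may assume that the intervals $I_a=[\ln y_{a-1},\ln y_a]$ divide $U$. The slopes of $g_{I_a}$ at $y_{a-1}$ and $y_a$ are $\alpha_a$ and $-\beta_a$, where
\[
\alpha_a=\frac{h_a}{1-e^{-h_a}}-1,\qquad\beta_a=1-\frac{h_a}{e^{h_a}-1}.
\]
We have $\alpha_a+\beta_a=h_a$ and $\beta_a\le\alpha_a\le e^{h_a}\beta_a$. The two inequalities are equivalent to $\tanh(h_a/2)\le h_a/2$ and $h_a\le\sinh h_a$.

Define $s_0=1$, $c_a=s_{a-1}/\alpha_a$ and $s_a=c_a\beta_a$. Then $s_a$ is nonincreasing and $s_ay_a$ is nondecreasing. Thus $e^{-|U|}\le s_a\le1$, which gives the bounds on $c_a$ and the Lipschitz bound. For $a<b$, bound the concave functions $\psi_a$ and $\psi_b$ by their tangents at $y_a$ and $y_{b-1}$. For $y\ge0$ this gives
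\[
\psi_a(y)+\psi_b(y)\le-(s_a-s_{b-1})y-(s_{b-1}y_{b-1}-s_ay_a)\le0.\qedhere
\]
\end{proof}

Define the \emph{excess} of an interval $I\subset U$ by
\[
\cE(I)=\sum_{\ell\ge1}\big(n\mu_\ell\,g_I(r_\ell)-d_\ell\big)_+ .
\]
It measures what the given vectors save in comparison with splitting to the endpoints of $I$. Only indices with $t_\ell$ in the interior $I^\circ$ contribute. The excess is continuous in the endpoints, tends to $0$ with $|I|$, and is superadditive over nonoverlapping subintervals. Clearly
\begin{equation}\label{DE}
n\Delta(I)\le\cE(I)+\sum_{\ell:\ t_\ell\in I^\circ}d_\ell .
\end{equation}

Call $I$ \emph{critical} if $\cE(I)=1$. We now show that each critical interval forces $\bs S$ to fluctuate in one more direction. Let $I_1,\dots,I_J\subset U$, $J\ge1$, be nonoverlapping critical intervals of lengths $h_a$. Let $\mathcal G_a$ be the set of indices that give a positive term in $\cE(I_a)$. These sets are disjoint.

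\begin{lemma}\label{Lvar}
Let $0<\eps\le1$, $\xi\in[-\eps,\eps]^J$ and $Z_i=\sum_a\xi_a\sum_{\ell\in\mathcal G_a}X_{\ell,i}$. Then
\[
\Big(\sum_a\frac{|\xi_a|}{h_a}\Big)^2\le C(D+J)\Big(\sum_i\Var_QZ_i+\eps^2D\Big).
\]
\end{lemma}

\begin{proof}
Choose signs $\sigma_a=\pm1$ with $\xi_a=\sigma_a|\xi_a|$, and put $F=\sum_a\sigma_a(\psi_a)_+$. At each point at most one summand is nonzero. We claim that $\sigma_aF\ge\psi_a$ everywhere. Where $\psi_a>0$ there is equality. Where $\psi_b>0$ for some $b\ne a$, Lemma \ref{Lsign} gives $\sigma_aF\ge-\psi_b\ge\psi_a$. At all other points $F=0\ge\psi_a$. Hence, by (\ref{t3}),
\begin{equation}\label{v1}
\sum_i\E[Z_iF(Y_i)]\ge\sum_a|\xi_a|\,c_a\,\cE(I_a)\ge c\sum_a\frac{|\xi_a|}{h_a}.
\end{equation}

The function $F$ is $1$-Lipschitz and vanishes outside $e^U$, so $|F(y)-F(r)|\le C|\sqrt y-\sqrt r|$ for all $y,r\ge0$. On $e^{I_a}$ we have $\psi_a\le Ch_a$, and therefore $F^2\le Cg_{I_a}$. Also $F(r_0)=0$. Inserting $1=\sum_\ell X_{\ell,i}$ and using (\ref{t2}) and (\ref{DE}), we get
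\begin{equation}\label{v2}
\sum_i\E F(Y_i)^2\le2n\sum_\ell\mu_\ell F(r_\ell)^2+CD\le C\sum_an\Delta(I_a)+CD\le C(D+J).
\end{equation}

Let $B_i=\{Y_i\in e^U\}$. By (\ref{v1}), (\ref{v2}) and the Cauchy--Schwarz inequality, it remains to prove that
\begin{equation}\label{v3}
\sum_i\E[Z_i^2;B_i]\le C\Big(\sum_i\Var_QZ_i+\eps^2D\Big).
\end{equation}
Let $O_i=\{Y_i\le1\}$ for the upper orthant and $O_i=\{Y_i\ge1\}$ for the lower one. Let $\pi_i=P\{Y_i<\eta/4\}$. All $r_\ell$ are at least $\eta$, so (\ref{t2}) gives $\sum_i\pi_i\le4D/\eta$. We have $\E Y_i=1$ and $|y-1|\le Cy+\mathbf 1\{y<\eta/4\}$. Therefore
\[
Q(B_i)\le C\,\E|Y_i-1|=2C\,\E[\,|Y_i-1|;O_i]\le C'\big(Q(O_i)+\pi_i\big).
\]
The mean $e_i=\E_QZ_i$ satisfies $|e_i|\le\eps$ and $e_i^2Q(O_i)\le2\Var_QZ_i+2\E_Q[Z_i^2;O_i]$. Since $Y_i\ge c$ on $B_i$, it follows that
\[
\E[Z_i^2;B_i]\le C\big(\Var_QZ_i+e_i^2Q(B_i)\big)\le C\big(\Var_QZ_i+\E_Q[Z_i^2;O_i]+\eps^2\pi_i\big).
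\]
Finally, $Z_i^2\le\eps^2\sum_{\ell:\,t_\ell\in U}X_{\ell,i}$, and on $O_i$ we have $Y_i\le C(\sqrt{Y_i}-\sqrt{r_\ell})^2$ whenever $t_\ell\in U$. So (\ref{t2}) gives $\sum_i\E_Q[Z_i^2;O_i]\le C\eps^2D$. This proves (\ref{v3}).
\end{proof}

\begin{lemma}\label{Lkey}
Any $J\ge1$ nonoverlapping critical intervals satisfy
\begin{equation}\label{key}
D+\sum_{a=1}^J\ln\frac1{h_a}\le L+CJ\ln\Big(2+\frac LJ\Big).
\end{equation}
Consequently $J\ln(2+J)\le CL$ and $\sum_a\ln(1/h_a)\le CL$.
\end{lemma}

\begin{proof}
Let $\eps=J/(L+J)$ and $R_a=\sum_{\ell\in\mathcal G_a}(S_\ell-nz_\ell)$. If $\bs S\in\cC$, then $\sum_a|R_a|\le CL$, because $|\theta_\ell|\ge c$ when $t_\ell\in U$. The vector $\eps\bs R$ then has $\ell^1$ norm at most $CJ$. So it lies in one of at most $C^J$ fixed cubes $\bs m+[-1,1]^J$ with $\bs m\in\mathbb Z^J$.

The Fej\'er kernel $\kappa(x)=\int_{-1}^1(1-|s|)e^{\mathrm isx}ds$ is nonnegative, and is at least $1/2$ on $[-1,1]$. Bound the indicator of each cube by $2^J\prod_a\kappa(x_a-m_a)$. Independence under $Q$ then gives
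\[
Q\{\bs S\in\cC\}\le C^J\eps^{-J}\int_{[-\eps,\eps]^J}\prod_i\big|\E_Qe^{\mathrm iZ_i}\big|\,d\xi ,
\]
with $Z_i$ as in Lemma \ref{Lvar}. We have $|Z_i|\le1$, and $\cos x\le1-x^2/4$ for $|x|\le2$. By symmetrization, $|\E_Qe^{\mathrm iZ_i}|\le\exp(-\frac14\Var_QZ_i)$.

Put $v=\sum_a|\xi_a|/h_a$. Since $\eps^2D\le J$ and $v^2/(L+J)\ge2v\sqrt\eps-J$, Lemma \ref{Lvar} gives $\sum_i\Var_QZ_i\ge cv\sqrt\eps-CJ$. The resulting integral factorizes, and
\[
Q\{\bs S\in\cC\}\le C^J\eps^{-3J/2}\prod_ah_a .
\]
Together with (\ref{t1}), this is (\ref{key}).

The right side of (\ref{key}) is at most $C(L+J)$. By convexity,
\begin{equation}\label{jensen}
\sum_a\ln\frac1{h_a}\ge J\ln\frac J{|U|}.
\end{equation}
Hence $J\ln J\le C(L+J)$. As $L\ge2$, this gives $J\ln(2+J)\le CL$, and the last claim follows.
\end{proof}

Starting at the left end of $U$, cut off critical intervals one after another for as long as possible. By Lemma \ref{Lkey} the process stops. It leaves a division $\cT_U$ of $U$ into $J\ge0$ critical cells and at most one further cell, whose excess is less than $1$. By (\ref{DE}) and Lemma \ref{Lkey},
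\begin{equation}\label{greedy}
n\Delta(\cT_U)\le D+J+1,\qquad J\ln(2+J)\le CL .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
A uniform grid on $[-T,T]$ with $\lceil N_n/\ln n\rceil$ cells shows that $\Phi_n\le CN_n$. In view of (\ref{crude}), we may assume that $n$ is large.

\emph{Upper bound on $\Lambda_n$.} Take a grid in $[-T-1,T+1]$ that attains $\Phi_n$ within $1$. Refine it to mesh $n^{-1/6}$ by adding at most $Cn^{1/6}$ points. By (\ref{DW}), the new grid $\cT$ has $J\le CN_n/\ln n$ cells and satisfies
\[
n\Delta(\cT)+\tfrac13J\ln n\le\Phi_n+Cn^{1/3}.
\]
By concavity and the inequality $x\ln(a/x)\le a/e$,
\[
\frac12\sum_{j=0}^J\ln(1+nq_j)\le\frac{J+1}2\ln\frac{2n}{J+1}\le\frac{J+1}3\ln n+n^{1/3}.
\]
Lemma \ref{Lcon} now yields
\begin{equation}\label{up}
\Lambda_n\le\Phi_n+Cn^{1/3}.
\end{equation}

\emph{Lower bound on $\Lambda_n$.} Let $0<\delta\le\eta$ and $U=[\delta,T+1]$. For the lower orthant, reflect this interval and $[0,\delta]$ below in the origin. Let $C_\delta$ denote constants depending on $\eta$ and $\delta$.

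By (\ref{crude}) and (\ref{greedy}), $\cT_U$ has $J\le C_\delta N_n/\ln n$ critical cells. The last term of (\ref{key}) is increasing in $J$ and $L$, so it is at most $C_\delta n^{1/3}$. By (\ref{jensen}),
\[
\sum_a\ln\frac1{h_a}\ge\frac J3\ln n-J\ln\frac{|U|n^{1/3}}J\ge\frac J3\ln n-Cn^{1/3}.
\]
Combining this with (\ref{key}) and (\ref{greedy}), we obtain
\[
n\Delta(\cT_U)+\tfrac13|\cT_U|\ln n\le\Lambda_n+C_\delta n^{1/3}.
\]
If $J=0$, the same inequality follows from $D\le L$. After refinement to mesh $n^{-1/6}$, it holds with $W$ in place of $\Delta$, by (\ref{DW}) and (\ref{crude}).

If $|t_\ell|\ge\eta$ for $1\le\ell\le k$, take $\delta=\eta$. Then $U$ contains the support of $\zeta$, so $\Phi_n\le\Lambda_n+Cn^{1/3}$.

In general, add $\lceil\delta^{2/3}N_n/\ln n\rceil$ equal cells covering $[0,\delta]$. Since $W(I)\le\zeta(I^\circ)|I|^2/8$, they contribute at most $\delta^{2/3}N_n+\ln n$ to the expression defining $\Phi_n$. Thus
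\[
\Phi_n\le\Lambda_n+\delta^{2/3}N_n+C_\delta n^{1/3}.
\]
Letting $\delta$ tend to $0$ sufficiently slowly with $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Lower bound.} Let $U=[\eta/2,T+1]$, or its reflection, and let $\mathcal F$ be a family as in the definition of $\Gamma_n$. Intervals that miss the support of $\zeta$ contribute nothing. Among the others, those longer than $\eta/2$ contribute at most $C$ in total, and the rest lie in $U$.

Each remaining interval with $\cE(I)\ge1$ contains a critical interval. By Lemma \ref{Lkey}, the sum of $\ln(1/|I|)$ over these intervals is at most $CL$.

Consider now the remaining intervals with $\cE(I)<1$. Those inside any one cell of $\cT_U$ have total excess at most $1$. Each of the others has a division point of $\cT_U$ in its interior, and each such point serves at most one interval. The total excess is therefore at most $2|\cT_U|\le CL$. By (\ref{DW}) and (\ref{DE}), the sum of $nW(I)$ over these intervals is at most $CL$. Hence $\Gamma_n\le CL\le C(1+\Lambda_n)$.

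\emph{Upper bound.} By (\ref{crude}) we may assume that $n$ is large. Starting at $-T$, cut off successive cells with $|I|\le1$ and $nW(I)=\ln(1/|I|)$ until $T$ is reached or passed. Such cells exist by continuity. Their lengths are at least $cn^{-1/2}$, because $W(I)\le|I|^2/8$. So Lemma \ref{Lcon} applies to the resulting grid $\cT$. By construction,
\[
nW(\cT)=\sum_{I\in\cT}\ln\frac1{|I|}\le\Gamma_n,\qquad |\cT|\le\sum_{I\in\cT}\Big(|I|+\ln\frac1{|I|}\Big)\le C\Gamma_n .
\]
Each $q_j$ is at most $e$ times the $\zeta$-mass of the cells adjacent to $\tau_j$. It therefore suffices to show that
\[
\sum_{I\in\cT}\ln(1+n\zeta(I))\le C\Gamma_n .
\]

For a cell $I$, put $m=n\zeta(I)$, and let $h$ be the least length among $I$ and its neighbors. The cells with $m\le(16/h)^4$ contribute at most $C\Gamma_n$.

For any other cell put $\rho=m^{-1/4}<h/16$. By the pigeonhole principle, some $x\in I$ has $n\zeta([x-\rho,x+\rho])\ge m\rho$. The interval $I'=[x-2\rho,x+2\rho]$ then satisfies
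\[
nW(I')\ge m\rho^3=\frac1\rho\ge\ln\frac1{|I'|}\ge\frac18\ln m .
\]
It meets no cell other than $I$ and its neighbors. Sorting the cells by their position modulo $3$ divides the intervals $I'$ into three nonoverlapping families. The sum of $\ln m$ over these cells is thus at most $24\,\Gamma_n$, which finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal20} A. Balsubramani, Sharp finite-sample concentration of independent variables, arXiv:2008.13293.

\bibitem{Bal26} A. Balsubramani, An information identity reveals the geometry of deviation events, arXiv:2609.38159.

\bibitem{Bentkus} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{Blackwell} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953), 265--272.

\bibitem{Chen} X. Chen, Concentration inequalities for bounded random vectors, arXiv:1309.0003.

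\bibitem{Csiszar75} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{Csiszar84} I. Csisz\'ar, Sanov property, generalized $I$-projection and a conditional limit theorem, \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{Esseen} C.-G. Esseen, On the concentration function of a sum of independent random variables, \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KT} A. Kartowsky and I. Tal, Greedy-merge degrading has optimal power-law, arXiv:1703.04923.

\bibitem{Matsumoto} K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.

\bibitem{Ney} P. Ney, Dominating points and the asymptotics of large deviations for random walk on $\R^d$, \emph{Ann. Probab.} 11 (1983), 158--167.

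\bibitem{PW} G. Pag\`es and B. Wilbertz, Sharp rate for the dual quantization problem, in \emph{S\'eminaire de Probabilit\'es XLIX}, Springer, 2018; arXiv:1012.3441.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{TalVardy} I. Tal and A. Vardy, How to construct polar codes, \emph{IEEE Trans. Inform. Theory} 59 (2013), 6562--6582.

\bibitem{Talagrand} M. Talagrand, The missing factor in Hoeffding's inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\bibitem{Videnskii} V. S. Videnskii, On an exact inequality for linear positive operators of finite rank (in Russian), \emph{Dokl. Akad. Nauk Tadzhik. SSR} 24 (1981), 715--717.

\end{thebibliography}

\end{document}
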